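# Calibrated R² MDPs and the gap between protecting a model and containing it

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) turn an estimated transition model into lower bounds on the true return. To make these bounds hold for all rewards and policies, one usually enlarges the uncertainty set until it contains the true model. Yet the equivalent twice regularized (R²) MDP only evaluates that set on rank-one matrices. We ask which models such a regularizer protects, and how much regularization a guarantee requires. With $S$ states and $A$ actions, we show that a likelihood constraint on $b$ state-action pairs needs a budget of $O(b+S)$, whereas containing the true model takes order $bS$. For $s$-rectangular sets the budget drops from $SA$ to $S+A$, which is optimal. The guarantee is unchanged and holds at every sample size. We then bound the conservatism of the smaller sets, and show that the Euclidean policy norm of R² MDPs is the statistical price of uniformity over rewards. Finally, sharing the budget across states gives a polynomial-time offline planner. For all rewards simultaneously, it attains the minimax sample complexity of a single known reward, up to a factor $\log A$.

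## 1 Introduction

An MDP estimated from data can overstate the return of a policy. Robust MDPs correct for this by evaluating each policy under the worst kernel in an uncertainty set $\mathcal P$ [13, 20]. The classical choice of $\mathcal P$ is a likelihood confidence region [28]. Whenever it contains the true kernel $P^\star$, the robust return bounds the true return from below, for every policy and every reward. One may therefore choose the reward after seeing the data. This freedom is costly, since a region constraining $b$ rows of the kernel has $b(S-1)$ degrees of freedom.

Several works obtain smaller sets by asking for a weaker guarantee. They adapt the set to the value function of one task under a Bayesian prior [19, 23], or they evaluate one fixed policy [6]. We keep the full guarantee and ask whether it really requires a confidence region.

The question comes from the R² MDPs of Derman, Geist and Mannor [7]. They showed that an $s$-rectangular uncertainty set acts as a regularizer, namely its support function evaluated at the outer product of the value and the policy. Outer products form a cone of dimension about $S+A$ in a space of dimension $SA$. The regularizer thus ignores most directions of the set, and may protect models that lie far outside it. To exploit this, we replace containment,

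$$\text{there is } Q\in\mathcal P \text{ such that } Qv=P^\star v \text{ for all } v\in\mathbb R^{\mathcal S}, \tag{C}$$

by the weaker property of *imitation*,

$$\text{for all } v\in\mathbb R^{\mathcal S} \text{ there is } Q\in\mathcal P \text{ such that } Qv=P^\star v. \tag{I}$$

Both give the same guarantee. They coincide for convex $(s,a)$-rectangular sets, but (I) is much cheaper once rows share a budget.

Our contributions are the following. (i) We characterize the models that an R² regularizer protects. (ii) We prove that likelihood budgets of order $b+S$ ensure imitation, for any family of possibly overlapping constraints, and that this order is necessary for $s$-rectangular sets. (iii) We show that imitation alone controls conservatism, with the optimal dependence on the horizon. (iv) We derive a regularized planner that is near minimax optimal in offline reinforcement learning (RL) for all rewards at once.

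**Notations.** The state and action sets $\mathcal S$ and $\mathcal A$ have sizes $S\ge3$ and $A$, and $\mathcal X:=\mathcal S\times\mathcal A$. A kernel $P$ has rows $P_x\in\Delta_{\mathcal S}$ for $x\in\mathcal X$, and $P_s$ collects the rows at state $s$. We write $P_xv:=\langle P_x,v\rangle$ and $Pv:=(P_xv)_{x\in\mathcal X}$. As in [7], $[v\cdot\pi_s](s',a):=v(s')\pi_s(a)$. The span of $v$ is $\operatorname{sp}(v):=\max v-\min v$. Logarithms are natural.

## 2 Preliminaries

We first recall discounted MDPs, then their robust and regularized versions, and lastly define the uncertainty sets built from data.

**Discounted MDPs.** A *task* consists of a known reward $r\in[0,1]^{\mathcal X}$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu_0$. Its horizon is $H:=1/(1-\gamma)$. Policies are stationary and may be stochastic. The value $v^\pi_P$ is the fixed point of $T^\pi_Pv:=r^\pi+\gamma P^\pi v$. The return is
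$$J_P(\pi):=\langle v^\pi_P,\mu_0\rangle=H\langle d^\pi_P,r\rangle,$$
where $d^\pi_P\in\Delta_{\mathcal X}$ is the normalized occupancy measure. We drop the subscript when $P=P^\star$.

A *sub-occupancy* of $(P,\pi)$ is a vector $m(s,a)=\bar m(s)\pi_s(a)\ge0$ such that
$$\bar m(s')\le(1-\gamma)\mu_0(s')+\gamma\sum_{x}m(x)P_x(s')\qquad\forall s'\in\mathcal S. \tag{1}$$
Iterating (1) gives $m\le d^\pi_P$, so $m$ has mass at most one. As $\pi$ varies, the sub-occupancies of $P$ form a polytope.

**Robust and R² MDPs.** For a compact set $\mathcal P$ of kernels, the robust return is $J_{\mathcal P}(\pi):=\min_{Q\in\mathcal P}J_Q(\pi)$. The set is $s$-rectangular if it is a product over states, and $(s,a)$-rectangular if it is a product over pairs. Given a nominal kernel $P_0$, let
$$\Omega_s(\pi_s,v):=\gamma\max_{Q\in\mathcal P}\langle P_{0,s}-Q_s,\;v\cdot\pi_s\rangle .$$
For $s$-rectangular $\mathcal P$, Theorem 4.1 of [7] states that
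$$J_{\mathcal P}(\pi)=\max\big\{\langle v,\mu_0\rangle:\ v(s)\le T^\pi_{P_0}v(s)-\Omega_s(\pi_s,v)\ \ \forall s\big\}. \tag{2}$$

**Likelihood sets.** We observe $N\ge1$ transitions $(x_i,y_i)\in\mathcal X\times\mathcal S$. Given $x_i$ and the past, $y_i$ has law $P^\star_{x_i}$. The design is *non-adaptive* if, given all the $x_i$, the $y_i$ are independent with these laws. This includes drawing $n$ samples per pair, and drawing the transitions i.i.d.

Let $n_x$ be the number of samples at $x$, and $\hat P_x$ the empirical row (uniform if $n_x=0$). Put
$$\ell_x(Q):=n_x\,\mathrm{KL}(\hat P_x\|Q_x),$$
with $\ell_x:=0$ if $n_x=0$. Fix in advance a family $\mathcal B$ of nonempty *blocks* $B\subseteq\mathcal X$, with budgets $\kappa_B\ge0$. The likelihood set is
$$\mathcal P(\kappa):=\Big\{Q:\ \sum_{x\in B}\ell_x(Q)\le\kappa_B\ \ \forall B\in\mathcal B\Big\}.$$
It is convex, compact, and contains $\hat P$. If $P^\star$ has full support and $n$ samples are drawn per pair, Wilks' theorem [29] gives
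$$2\sum_{x\in B}\ell_x(P^\star)\ \Rightarrow\ \chi^2_{|B|(S-1)}\qquad(n\to\infty). \tag{3}$$
Containment therefore requires $\kappa_B$ of order $|B|S$.

## 3 Protected models

We begin by separating the guarantee we want from the usual way of obtaining it.

**Definition 3.1.** A compact set $\mathcal P$ *protects* a kernel $P$ if $J_{\mathcal P}(\pi)\le J_P(\pi)$ for every task and every policy. It *imitates* $P$ if for every $v\in\mathbb R^{\mathcal S}$, some $Q\in\mathcal P$ satisfies $Qv=Pv$.

The next proposition relates both notions to the regularizer (see proof in Appx. A.1).

**Proposition 3.1.** *Let $\mathcal P$ be compact.*

*(i) If $\mathcal P$ imitates $P$, then it protects $P$.*

*(ii) If $\mathcal P$ is $s$-rectangular, it protects $P$ if and only if*
$$\gamma\langle P_{0,s}-P_s,\;v\cdot\pi_s\rangle\le\Omega_s(\pi_s,v)\qquad\forall s,\pi_s,v.$$

*(iii) If $\mathcal P$ is convex and $(s,a)$-rectangular, it protects $P$ if and only if $P\in\mathcal P$.*

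For example, take the Frobenius balls of radius $\alpha$ from [7]. Restrict them to perturbations whose rows sum to zero [15], and suppose they consist of valid kernels. The regularizer is $\gamma\alpha\|\pi_s\|_2\min_c\|v-c\mathbf 1\|_2$. By (ii), the protected kernels are exactly those with
$$\Big\|\sum_a\pi_s(a)(P_{s,a}-P_{0,s,a})\Big\|_2\le\alpha\|\pi_s\|_2\qquad\forall s,\pi_s .$$
They include every kernel within *spectral* distance $\alpha$ of $P_0$ at each state. A perturbation of spectral norm $\alpha$ can have Frobenius norm $\alpha\sqrt{\min(A,S-1)}$. The next section shows that sampling errors enjoy a gap of this size.

## 4 Likelihood-robust MDPs

Our main theorem says that the number of rows and the number of states add up in the budget, where (3) multiplies them. It makes no assumption on $P^\star$ or on the counts (see proof in Appx. B.1).

**Theorem 4.1 (Additive budgets).** *Let $\delta_B>0$ satisfy $\sum_{B\in\mathcal B}\delta_B\le\delta<1$. Consider either of the following calibrations.*

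*(i) The design is arbitrary, and*
$$\kappa_B=\log\binom{N+|B|}{|B|}+\log\binom{N+S-1}{S-1}+\log\frac1{\delta_B}.$$

*(ii) The design is non-adaptive, and*
$$\kappa_B=10\,(|B|+S)+2\log\frac1{\delta_B}.$$

*Then, with probability at least $1-\delta$, the set $\mathcal P(\kappa)$ imitates $P^\star$. On this event, $J_{\mathcal P(\kappa)}(\pi)\le J(\pi)$ for all tasks and all policies.*

Calibration (i) applies to trajectories of any behavior policy. Calibration (ii) does not grow with $N$, and we use it in the corollaries below. Table 1 compares it with (3) for four families of blocks.

**Table 1.** Order of the budget at a fixed confidence level.

| Blocks | Constrained quantity | Necessary for containment | Sufficient for protection |
|---|---|---|---|
| Single pairs | $\max_{s,a}\ell_{s,a}$ | $S$ | $S+\log A$ |
| Single states | $\max_s\sum_a\ell_{s,a}$ | $SA$ | $S+A$ |
| Graphs of deterministic policies | $\sum_s\max_a\ell_{s,a}$ | $S^2$ | $S\log(2A)$ |
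| All of $\mathcal X$ | $\sum_{s,a}\ell_{s,a}$ | $S^2A$ | $SA$ |

The first row shows no gain, as Prop. 3.1(iii) predicts. In the second row, the order $S+A$ cannot be improved for any kernel with full support (see proof in Appx. B.2).

**Proposition 4.1.** *Let $P^\star$ have full support and draw $n$ samples per pair. Use the blocks $\{s\}\times\mathcal A$ with a common budget $\kappa$ that does not depend on $n$. Let $g_1,\dots,g_A$ be independent standard Gaussians. Then*
$$\limsup_{n\to\infty}\Pr\big(\mathcal P(\kappa)\text{ protects }P^\star\big)\le\min\Big\{\Pr\big(\chi^2_{S-1}\le2\kappa\big),\ \Pr\Big(\sum_a(g_a)_+^2\le2\kappa\Big)\Big\}.$$
*In particular, protection with probability $1/2$ requires $\kappa=\Omega(S+A)$.*

When $S$ and $A$ are both large, there is thus a range $S+A\ll\kappa\ll SA$ with the following behavior for large $n$. With high probability the set excludes the true model, and yet no task and no policy can invalidate its lower bounds.

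## 5 Calibrated R² MDPs

We now measure how conservative these bounds are. A first consequence of Thm. 4.1 is a radius for the closed-form regularizer of [7], with the span as value norm (see proof in Appx. C.1).

**Corollary 5.1.** *Draw $n$ samples per pair, and set*
$$\alpha:=\sqrt{\frac{5(S+A)+\log(S/\delta)}{n}},\qquad\Omega_s(\pi_s,v):=\gamma\,\alpha\,\|\pi_s\|_2\operatorname{sp}(v).$$
*Let $\underline J(\pi)$ be the supremum of the program in (2) with this regularizer and $P_0=\hat P$. With probability at least $1-\delta$, for all tasks and policies,*
$$0\le J(\pi)-\underline J(\pi)\le2\alpha H^2\max_s\|\pi_s\|_2 .$$

Up to constants, this corollary could also be derived from Hoeffding's inequality and a union bound over subsets of $\mathcal S$. The exact matching in (I) gives more, since it reduces $H^2$ to $H^{3/2}$. To state the result, define for $m\in\mathbb R_+^{\mathcal X}$
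$$\zeta(m):=\max_{z\in\mathcal Z}\langle m,z\rangle,\qquad\mathcal Z:=\Big\{z\in[0,1]^{\mathcal X}:\ \sum_{x\in B}n_xz_x\le\kappa_B\ \ \forall B\in\mathcal B\Big\}.$$
This nondecreasing support function measures how much divergence Nature can place on the pairs that $m$ visits.

The usual analysis bounds the divergence between $P^\star$ and the worst-case kernel. Our budgets do not control that divergence, because $P^\star$ may lie far outside $\mathcal P(\kappa)$. The following lemma avoids it by applying imitation to a concave transform of a dual value function (see proof in Appx. C.2).

**Lemma 5.1 (Transfer).** *Suppose that $\mathcal P(\kappa)$ imitates two kernels $P$ and $P'$. For every task, every policy $\pi$ and every sub-occupancy $m$ of $(P,\pi)$, there is a sub-occupancy $m'\le m$ of $(P',\pi)$ with*
$$\langle m',r\rangle\ge\langle m,r\rangle-5\sqrt{H\zeta(m)}.$$

A set imitates each of its elements, so the lemma compares the true kernel with the worst-case one. The next two results follow (see proofs in Appx. C.3).

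**Theorem 5.1 (Conservatism).** *If $\mathcal P(\kappa)$ imitates $P^\star$, then for all tasks and policies,*
$$0\le J(\pi)-J_{\mathcal P(\kappa)}(\pi)\le5\sqrt{H^3\zeta(d^\pi)}.$$

**Corollary 5.2.** *Draw $n$ samples per pair. Take as blocks all nonempty subsets of each $\{s\}\times\mathcal A$, with $1/\delta_B=S\,2^{|B|}\binom A{|B|}/\delta$. With probability at least $1-\delta$, the following holds for all tasks, all $b\in\{1,\dots,A\}$ and all policies with $\max_{s,a}\pi_s(a)\le1/b$:*
$$0\le J(\pi)-J_{\mathcal P(\kappa)}(\pi)\le5\sqrt{\frac{H^3}{n}\Big(14+2\log\frac Ab+\frac{11S+2\log(1/\delta)}{b}\Big)}.$$

This set is $s$-rectangular, so it defines an R² MDP through (2). For $b$ proportional to $A$ and fixed $\delta$, a total of $O(S(S+A)H^3/\varepsilon^2)$ samples certifies all such policies and all rewards to accuracy $\varepsilon$. That can be far fewer samples than the $S^2A$ entries of the kernel. For $b=1$, the leading term has the familiar reward-free order $S^2A$ [14].

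No other method improves on these rates in their leading term (see proof in Appx. C.4).

**Theorem 5.2 (Necessity of the policy norm).** *Fix $\gamma\ge1/2$, an initial state $s_0$ and a policy $\pi$. Draw $n\ge HS\|\pi_{s_0}\|_\infty^2/\|\pi_{s_0}\|_2^2$ samples per pair. For every estimator $r\mapsto\hat J(r)$ of the return of $\pi$, there is a kernel $P^\star$ such that, with probability at least $1/7$,*
$$\sup_{r\in[0,1]^{\mathcal X}}|\hat J(r)-J(\pi)|\ \ge\ \frac1{240}\,\|\pi_{s_0}\|_2\sqrt{\frac{H^3S}{n}}.$$

Suppose that $A\le S$, and fix $\delta<1/7$. Then Cor. 5.1 has the optimal dependence on $S$, $n$ and the policy. In this sense, the factor $\|\pi_s\|_2$ of R² MDPs is the price of a guarantee that is uniform over rewards. Taking $\pi_{s_0}$ uniform on $b$ actions shows that Cor. 5.2 is optimal up to a universal constant, including in $H$, for all $n\ge HS/b$.

## 6 Coupled budgets

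The last two rows of Table 1 share one budget across states. These sets are not rectangular, and robust planning is hard for general non-rectangular sets [28]. In the spirit of [7], we replace it with regularized planning in the nominal model.

> **Algorithm 1: Calibrated planning**
>
> 1. For each $t\in\{4^{-j}:0\le j\le\lceil\log_4N\rceil\}$, find $m_t$ maximizing $\langle m,r\rangle$ over the sub-occupancies $m$ of $\hat P$ with $\zeta(m)\le t$.
> 2. Choose the $t$ that maximizes $H\langle m_t,r\rangle-5\sqrt{H^3t}$, and call this maximum $\hat J$.
> 3. Return $\hat J$ and the policy $\hat\pi_s\propto m_t(s,\cdot)$, taken arbitrary where $m_t(s,\cdot)=0$.

For each family in Table 1, $\mathcal Z$ is described by $O(SA)$ linear inequalities. The third family uses one auxiliary variable per state for $\max_an_{s,a}z_{s,a}$. By duality, each problem in step 1 is then a linear program with $O(SA)$ variables and constraints. The following two results are proved in Appx. D.

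**Theorem 6.1 (Calibrated planning).** *Under either calibration of Thm. 4.1, with probability at least $1-\delta$, for all tasks and all policies $\pi$,*
$$J(\hat\pi)\ \ge\ \hat J\ \ge\ J(\pi)-15\sqrt{H^3\zeta(d^\pi)}.$$

In offline RL, the transitions are i.i.d. and $x_i$ has an unknown law $\nu$. The concentrability of a policy is $C^\pi:=\max_xd^\pi(x)/\nu(x)$, with $0/0:=0$.

**Corollary 6.1.** *In this setting, use calibration (ii). With probability at least $1-2\delta$, for all tasks, all $B\in\mathcal B$ and all $\pi$ whose occupancy is supported in $B$,*
$$J(\pi)-J(\hat\pi)\le26\sqrt{H^3C^\pi\kappa_B/N}.$$
*In particular, let the blocks be the $A^S$ graphs of deterministic policies, with equal $\delta_B$. Then, for all tasks and all deterministic $\pi$,*
$$J(\pi)-J(\hat\pi)\le26\sqrt{\frac{H^3C^\pi\big(20S+2S\log A+2\log(1/\delta)\big)}{N}}.$$

The algorithm does not need to know $\nu$ or $C^\pi$. For a single reward, order $H^3SC/\varepsilon^2$ samples are needed in the worst case to compete with a deterministic optimal policy of concentrability $C\ge2$ [24]. In this minimax sense, uniformity over all rewards costs at most a factor of order $\log(2A)$. The single block $\mathcal X$ covers stochastic comparators too, with $SA$ in place of $S\log(2A)$.

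## 7 Related Work

Likelihood uncertainty sets go back to [13, 20], and Wiesemann et al. [28] calibrate them as asymptotic confidence regions. For one row, Agrawal [1] gives a finite-sample budget of order $S$ with no $\log n$ factor. Applied to $b$ rows, his bound gives order $bS$, which is optimal for containment. Thm. 4.1 lowers this to $b+S$ for the same guarantee on returns.

The works closest in purpose are those of Petrik and Russel [23] and Lobo et al. [19], together with Gupta [11] for single-stage problems. They show that uncertainty sets need not be credible regions. Their MDP constructions are Bayesian, $(s,a)$-rectangular, and tied to particular value functions. The sufficiency in Prop. 3.1(ii) is essentially the comparison lemma of [23]. Our sets are frequentist and independent of the task. By Prop. 3.1(iii), such a gain is impossible with convex $(s,a)$-rectangular sets.

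Lam [16] calibrates single-stage divergence balls asymptotically by empirical likelihood, without requiring them to contain the truth. Dai et al. [6] use empirical likelihood to evaluate one policy. In robust regression, Frobenius and spectral balls are known to give the same regularizer [4, 8]. The relation $Qv=Pv$ is the value equivalence of Grimm et al. [10].

In offline RL, Li et al. [17] attain the order $H^3SC/\varepsilon^2$ up to logarithms, even with a smaller, clipped coefficient. Their reward is fixed before the data are drawn. Pessimism over a likelihood region that contains the truth is uniform over rewards, and the tabular bound of Uehara and Sun [26] has order $H^4S^2AC/\varepsilon^2$. Wang et al. [27] sharpen the horizon dependence of this approach through the Hellinger distance, but still pay for the size of the model class. Yin and Wang [30] treat reward-free offline RL under uniform coverage. Ozdaglar et al. [22] obtain a linear dependence on $S$ by linear programming, with a larger power of the horizon. To our knowledge, Cor. 6.1 is the first bound of order $H^3SC/\varepsilon^2$, up to $\log A$, that holds for all rewards.

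Our proofs borrow several tools. Lemma B.1 is the duality of empirical likelihood [12, 21]. Lemma B.2 is the classical Fekete–Auerbach construction, and bounding a supremum through the dimension of a polynomial space follows Barvinok [3]. A parameter count alone would not remove $\log N$ from the budget, as logistic regression shows [5]. The concave transform in Lemma 5.1 plays the role of the law of total variance in [2]. Occupancy regularizers appear in [9], and discarding poorly covered mass appears in [18].

## 8 Conclusion and future work

An R² regularizer protects many models outside its uncertainty set. As a result, the likelihood budget behind a uniform guarantee grows with the sum of the numbers of rows and states. This gives the optimal order of $s$-rectangular budgets, a statistical justification of the R² policy norm, and near minimax offline planning for all rewards at once.

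Our results have limits. The constant $10$ is not optimized, and calibration (ii) improves on the asymptotic Wilks budget only when $|B|$ and $S$ both exceed a few tens. We have not run experiments. Rewards may not depend jointly on the action and the next state, since that would destroy the rank-one structure. We leave open the sharp constant in the budget, and whether the factor $\log A$ in Cor. 6.1 is necessary.

# Appendix

## A Protected models

### A.1 Proof of Proposition 3.1

*(i)* Choose $Q\in\mathcal P$ with $Qv^\pi_P=Pv^\pi_P$. Then $v^\pi_P$ is the fixed point of $T^\pi_Q$, so $J_Q(\pi)=J_P(\pi)$.

*(ii)* The stated condition is equivalent to
$$\min_{Q\in\mathcal P}\langle Q_s,v\cdot\pi_s\rangle\le\langle P_s,v\cdot\pi_s\rangle\qquad\forall s,\pi_s,v. \tag{4}$$
Assume (4) and let $v=v^\pi_P$. By rectangularity, one $Q\in\mathcal P$ attains the minimum at every state. Then $T^\pi_Qv\le v$, and iterating gives $v^\pi_Q\le v$.

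Conversely, assume protection. Condition (4) is unchanged by shifting $v$ or scaling it by a positive factor, so we may take $v\in[0,1]^{\mathcal S}$. Start at $s$ and use the reward $r(s',a)=v(s')$. Uniformly over kernels $Q$,
$$J_Q(\pi)=v(s)+\gamma\langle Q_s,v\cdot\pi_s\rangle+O(\gamma^2).$$
Letting $\gamma\to0$ in $J_{\mathcal P}(\pi)\le J_P(\pi)$ gives (4).

*(iii)* Containment clearly implies protection. Conversely, (4) with deterministic $\pi_s$ gives $\min_{Q\in\mathcal P}Q_xv\le P_xv$ for all $x$ and $v$. By the separation theorem, each $P_x$ lies in the corresponding factor of $\mathcal P$. ∎

## B Likelihood-robust MDPs

### B.1 Proof of Theorem 4.1

We use two standard lemmas, whose proofs we include.

**Lemma B.1.** *Let $p,\hat p\in\Delta_{\mathcal S}$ with $\operatorname{supp}\hat p\subseteq\operatorname{supp}p$, and let $\langle p,w\rangle=0$. There are $q\in\Delta_{\mathcal S}$ and $\lambda\in\mathbb R$ with $\langle q,w\rangle=0$, $1+\lambda w\ge0$ on $\mathcal S$, and*
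$$\mathrm{KL}(\hat p\|q)=F(\lambda):=\sum_{y\in\operatorname{supp}\hat p}\hat p(y)\log(1+\lambda w(y)).$$

*Proof.* If $w$ does not take both signs, it vanishes on $\operatorname{supp}p$, and we take $q=\hat p$ and $\lambda=0$.

Otherwise, the admissible $\lambda$ form a compact interval with $0$ in its interior. Let $\lambda$ maximize $F$ on it. Since $F(\lambda)\ge F(0)=0$, we have $1+\lambda w>0$ on $\operatorname{supp}\hat p$. Put $q^0:=\hat p/(1+\lambda w)$ there, and $q^0:=0$ elsewhere. Then
$$\langle q^0,w\rangle=F'(\lambda),\qquad\langle q^0,\mathbf 1\rangle=1-\lambda F'(\lambda).$$
If $F'(\lambda)=0$, take $q=q^0$. If not, $\lambda$ is an endpoint and $\lambda F'(\lambda)>0$. Some $y\notin\operatorname{supp}\hat p$ then has $w(y)=-1/\lambda$. Adding mass $\lambda F'(\lambda)$ to $q^0$ at $y$ gives $q$. ∎

**Lemma B.2.** *Let $\Theta$ be finite and nonempty. Let $Y$ be a random element of a fixed space of real functions on $\Theta$ of dimension at most $D$. For $\beta\in(0,1]$,*
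$$\mathbb E\max_{\theta\in\Theta}|Y(\theta)|^\beta\le D\max_{\theta\in\Theta}\mathbb E|Y(\theta)|^\beta.$$

*Proof.* Take a basis $(\psi_i)$ of the space, and points $(\theta_j)$ that maximize $|\det(\psi_i(\theta_j))|$. By Cramer's rule, every function in the space satisfies $Y(\theta)=\sum_ja_j(\theta)Y(\theta_j)$ with $|a_j(\theta)|\le1$. Hence $\max_\theta|Y(\theta)|^\beta\le\sum_j|Y(\theta_j)|^\beta$. The points $\theta_j$ are not random, so taking expectations concludes. ∎

**Reduction to a likelihood ratio.** Fix a state $s_1$. For a block $B$, let $\Theta_B$ be the set of $\theta=(\lambda,v)\in\mathbb R^B\times\mathbb R^{\mathcal S}$ such that
$$v(s_1)=0,\qquad1+\lambda_x\big(v(y)-P^\star_xv\big)\ge0\quad\forall x\in B,\ y\in\mathcal S.$$
It has $k:=|B|+S-1\ge3$ free coordinates. Define
$$f_i(\theta):=\mathbf 1\{x_i\in B\}\,\lambda_{x_i}\big(v(y_i)-P^\star_{x_i}v\big),\qquad L_B(\theta):=\prod_{i=1}^N\big(1+f_i(\theta)\big).$$
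Each $f_i$ is bilinear in $(\lambda,v)$, is at least $-1$, and has conditional mean zero.

Given $v$, shift it so that $v(s_1)=0$. At each pair with $n_x>0$, apply Lemma B.1 to $p=P^\star_x$, $\hat p=\hat P_x$ and $w=v-(P^\star_xv)\mathbf 1$. Its support condition holds almost surely. At the other pairs, put $Q_x=P^\star_x$ and $\lambda_x=0$. This gives a single kernel $Q$ with $Qv=P^\star v$ and
$$\sum_{x\in B}\ell_x(Q)\le\log\sup_{\Theta_B}L_B\qquad\text{for every }B\in\mathcal B.$$
By a union bound, it suffices to prove that $\Pr(\sup_{\Theta_B}L_B>e^{\kappa_B})\le\delta_B$.

Fix $B$ and write $L=L_B$. The data take finitely many values, so it is enough to bound moments of $\max_\Theta L$ uniformly over finite sets $\Theta\subseteq\Theta_B$.

**Proof of (i).** For each $\theta$, we have $L(\theta)\ge0$ and $\mathbb EL(\theta)=1$. For any data, $L$ is a polynomial of degree at most $N$ in $\lambda$ and at most $N$ in $v$. Lemma B.2 with $\beta=1$ gives
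$$\mathbb E\max_\Theta L\le\binom{N+|B|}{|B|}\binom{N+S-1}{S-1}.$$
Markov's inequality concludes.

**Proof of (ii).** Condition on the $x_i$, so that the $f_i$ are independent. Set
$$G(\theta):=\sum_i\mathbb E\big(\sqrt{1+f_i}-1\big)^2=2\sum_i\big(1-\mathbb E\sqrt{1+f_i}\big).$$
By independence,
$$\mathbb E\sqrt{L(\theta)}\le e^{-G(\theta)/2}. \tag{5}$$
We show that $L$ can be truncated at a degree proportional to $G$, whatever the value of $N$.

*Step 1: a scalar inequality.* For $f\ge-1$ and $\omega\in\mathbb C$ with $|\omega|=2$,
$$|1+\omega f|-1-f\operatorname{Re}\omega\le12t^2,\qquad t:=\sqrt{1+f}-1. \tag{6}$$
Indeed, the left side equals $2f^2-\frac12(|1+\omega f|-1)^2$, and $f=t(t+2)$. If $f\le1$, it is at most $2(1+\sqrt2)^2t^2\le12t^2$. If $f\ge1$, then $|1+\omega f|-1\ge2f-2\ge0$, so it is at most $4f-2=12t^2-2(2t-1)^2$.

*Step 2: decay of the coefficients.* Expand
$$\prod_i\big(1+\omega f_i(\theta)\big)=\sum_{j\ge0}c_j(\theta)\,\omega^j,$$
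so that $L=\sum_jc_j$. By (6), independence and $\mathbb Ef_i=0$, the product has expected modulus at most $e^{12G(\theta)}$ on the circle $|\omega|=2$. Cauchy's formula gives $\mathbb E|c_j(\theta)|\le2^{-j}e^{12G(\theta)}$. By Jensen's inequality,
$$\mathbb E|c_j(\theta)|^{1/2}\le2^{-j/2}e^{6G(\theta)}. \tag{7}$$
Each $c_j$ is a polynomial of degree at most $2j$ in $k$ variables. These polynomials form a space of dimension
$$D_j:=\binom{2j+k}{k}\le e^{j/50}\,101^k. \tag{8}$$
The last bound follows from $\binom{2j+k}{k}u^{2j}(1-u)^k\le1$ at $u=e^{-1/100}$.

*Step 3: truncation on shells.* For an integer $M\ge0$, let
$$\Theta_M:=\{\theta\in\Theta:\ M\le20\,G(\theta)<M+1\},\qquad L_{\le M}:=\sum_{j\le M}c_j.$$
Empty shells are omitted. Subadditivity of the square root gives
$$\sqrt L\le|L_{\le M}|^{1/2}+\sum_{j>M}|c_j|^{1/2},\qquad|L_{\le M}|^{1/2}\le\sqrt L+\sum_{j>M}|c_j|^{1/2}.$$
Apply Lemma B.2 on $\Theta_M$, with $\beta=1/2$, to each term on the right of the first inequality. Then bound $\mathbb E|L_{\le M}(\theta)|^{1/2}$ by the second inequality. With (5), (7) and $D_M\le D_j$ for $j>M$, we obtain
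$$\mathbb E\max_{\Theta_M}\sqrt L\le D_Me^{-M/40}+2e^{0.3(M+1)}\sum_{j>M}D_j2^{-j/2}.$$

*Step 4: summation.* Let $\rho:=e^{1/50}/\sqrt2$, so that $\rho<0.7214$ and $e^{0.3}\rho<0.9738$. Summing over $M$ and using (8),
$$\mathbb E\max_\Theta\sqrt L\le101^k\Big(\frac1{1-e^{-1/200}}+\frac2{1-\rho}\cdot\frac{e^{0.3}\rho}{1-e^{0.3}\rho}\Big)\le101^k(201+267).$$
Since $468\cdot101^3<e^{20}$, $101<e^5$ and $k\ge3$, this is at most $e^{5(k+1)}=e^{5(|B|+S)}$. Markov's inequality gives
$$\Pr\big(\sup L>e^{\kappa_B}\big)\le e^{5(|B|+S)-\kappa_B/2}=\delta_B.\qquad∎$$

### B.2 Proof of Proposition 4.1

Fix a state $s$ and suppose that $\mathcal P(\kappa)$ protects $P^\star$, so that (4) holds with $P=P^\star$.

First, let $\pi_s$ be concentrated on an action $a$. By separation, $P^\star_{s,a}$ lies in the closed convex set $\{q:n\,\mathrm{KL}(\hat P_{s,a}\|q)\le\kappa\}$. Hence $\ell_{s,a}(P^\star)\le\kappa$, and (3) gives the first bound.

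Next, let $v$ be the indicator of a state $y$. Write $p_a:=P^\star_{s,a}(y)$ and $\hat p_a:=\hat P_{s,a}(y)$. By (4) and the minimax theorem, some $Q\in\mathcal P(\kappa)$ has $Q_{s,a}(y)\le p_a$ for all $a$. Let $\mathrm{kl}$ denote the binary divergence. Data processing and monotonicity of $\mathrm{kl}$ give
$$2\kappa\ge\sum_a2n\,\mathrm{kl}(\hat p_a,p_a)\,\mathbf 1\{\hat p_a>p_a\}.$$
By the central limit theorem and a Taylor expansion, the right side converges in law to $\sum_a(g_a)_+^2$. This gives the second bound.

The two limit variables have means $S-1$ and $A/2$, and variances $O(S)$ and $O(A)$. The larger of their medians is therefore $\Omega(S+A)$. ∎

## C Calibrated R² MDPs

### C.1 Proof of Corollary 5.1

Apply Thm. 4.1(ii) with the blocks $\{s\}\times\mathcal A$ and $\delta_B=\delta/S$. The budget is then $2n\alpha^2$. Given $v$, choose $Q\in\mathcal P(\kappa)$ with $Qv=P^\star v$. The Pinsker and Cauchy–Schwarz inequalities give
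$$|\langle\hat P_s-P^\star_s,v\cdot\pi_s\rangle|\le\operatorname{sp}(v)\sum_a\pi_s(a)\sqrt{\frac{\ell_{s,a}(Q)}{2n}}\le\alpha\|\pi_s\|_2\operatorname{sp}(v).$$
Every feasible $v$ in (2) thus satisfies $v\le T^\pi_{P^\star}v$, and hence $v\le v^\pi$.

Conversely, let $v:=v^\pi-c\mathbf 1$ with $c:=2\alpha H^2\max_s\|\pi_s\|_2$. Since $\operatorname{sp}(v)\le H$,
$$T^\pi_{\hat P}v(s)-\Omega_s(\pi_s,v)\ge v(s)+(1-\gamma)c-2\Omega_s(\pi_s,v)\ge v(s).$$
So $v$ is feasible, and $\underline J(\pi)\ge J(\pi)-c$. ∎

### C.2 Proof of Lemma 5.1

*Step 1: a one-step inequality.* For $\eta\in(0,1/2]$, let $\phi(t):=t-\eta t^2$. On $[0,1]$, this function is concave, nondecreasing and $1$-Lipschitz, with $\max(0,t-\eta)\le\phi(t)\le t$.

Let $p,q\in\Delta_{\mathcal S}$ and $u\in[0,1]^{\mathcal S}$. Write $h^2=h^2(p,q):=\|\sqrt p-\sqrt q\|_2^2$ and $\sigma^2:=\operatorname{Var}_q(u)$. We have
$$p-q=2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2 .$$
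Take the inner product with $\phi(u)-\langle q,\phi(u)\rangle\mathbf 1$. This function is bounded by $1$ and has $q$-variance at most $\sigma^2$. By Cauchy–Schwarz, $\langle p-q,\phi(u)\rangle\le2h\sigma+h^2$. Moreover, $\langle q,\phi(u)\rangle=\phi(\langle q,u\rangle)-\eta\sigma^2$ and $2h\sigma-\eta\sigma^2\le h^2/\eta$. Therefore
$$\langle p,\phi(u)\rangle\le\phi(\langle q,u\rangle)+\frac{3}{2\eta}\,h^2(p,q). \tag{9}$$

*Step 2: duality.* Let $V$ be the maximum of $\langle m',r\rangle$ over the sub-occupancies $m'\le m$ of $(P',\pi)$. This is a feasible and bounded linear program in $\bar m'\in[0,\bar m]$. Dualizing (1) with multipliers $Hu$ gives
$$V=\min_{u\ge0}\ \langle\mu_0,u\rangle+H\langle\bar m,\xi\rangle,\qquad\xi:=\big[(1-\gamma)r^\pi+\gamma P'^{\pi}u-u\big]_+ .$$
Replacing $u$ by $\min(u,1)$ increases neither term. We may therefore fix a minimizer $u\in[0,1]^{\mathcal S}$.

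*Step 3: two uses of imitation.* Put $w:=\phi(u)$. Choose $Q,Q'\in\mathcal P(\kappa)$ with
$$Qw=Pw,\qquad Q'u=P'u.$$
Let $z_x:=\min\{1,\mathrm{KL}(\hat P_x\|Q_x)\}$, and define $z'$ from $Q'$ in the same way. Both vectors belong to $\mathcal Z$. The triangle inequality and the bound $h^2\le\min(2,\mathrm{KL})$ give $h^2(Q_x,Q'_x)\le2(z_x+z'_x)$. Applying (9) with $p=Q_x$ and $q=Q'_x$,
$$\phi(P'_xu)\ge P_xw-\frac3\eta(z_x+z'_x).$$
Since $\phi$ is nondecreasing, $1$-Lipschitz and concave,
$$\begin{aligned}w(s)+\xi(s)&\ge\phi\big((1-\gamma)r^\pi(s)+\gamma P'^{\pi}u(s)\big)\\&\ge\sum_a\pi_s(a)\Big[(1-\gamma)\big(r(s,a)-\eta\big)+\gamma P_{s,a}w-\frac3\eta\big(z_{s,a}+z'_{s,a}\big)\Big].\end{aligned}$$

*Step 4: summation.* Multiply by $\bar m(s)$ and sum over $s$. Because $m$ satisfies (1) for $P$ and $0\le w\le u$,
$$\langle\bar m,w\rangle-\gamma\langle m,Pw\rangle\le(1-\gamma)\langle\mu_0,u\rangle.$$
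Also, $m$ has mass at most one and $\langle m,z+z'\rangle\le2\zeta(m)$. Multiplying by $H$, we get
$$V\ge\langle m,r\rangle-\eta-\frac{6H\zeta(m)}{\eta}.$$
If $0<6H\zeta(m)\le1/4$, choose $\eta=\sqrt{6H\zeta(m)}$ and use $2\sqrt6\le5$. If $\zeta(m)=0$, let $\eta\to0$. In the remaining case, $5\sqrt{H\zeta(m)}>1$ and $m'=0$ suffices. ∎

### C.3 Proof of Theorem 5.1 and Corollary 5.2

The first inequality of the theorem is Prop. 3.1(i). For the second, let $Q\in\mathcal P(\kappa)$. Apply Lemma 5.1 with $P=P^\star$, $P'=Q$ and $m=d^\pi$. Since $m'\le d^\pi_Q$ and $r\ge0$,
$$J_Q(\pi)\ge H\langle m',r\rangle\ge J(\pi)-5\sqrt{H^3\zeta(d^\pi)}.$$

For the corollary, the $\delta_B$ sum to at most $\delta$, so Thm. 4.1(ii) applies. A block of size $b$ has budget
$$\kappa_b\le10(b+S)+2b\log\frac{2eA}b+2\log\frac S\delta\le b\Big(14+2\log\frac Ab\Big)+11S+2\log\frac1\delta .$$
Let $z\in\mathcal Z$ and $\pi_s\le1/b$. Then $\sum_a\pi_s(a)z_{s,a}$ is at most the average of the $b$ largest $z_{s,a}$, which is at most $\kappa_b/(bn)$. Hence $\zeta(d^\pi)\le\kappa_b/(bn)$. ∎

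### C.4 Proof of Theorem 5.2

Write $\pi_0:=\pi_{s_0}$ and $k:=\lfloor(S-1)/2\rfloor$, so that $S/4\le k\le S/2$. Make every state other than $s_0$ absorbing, and label $2k$ of them $(j,\pm)$ for $1\le j\le k$. Set
$$\tau:=\sqrt{\frac{Hk}{6n}},\qquad\epsilon_a:=\tau\,\frac{\pi_0(a)}{\|\pi_0\|_2}.$$
The condition on $n$ gives $\epsilon_a\le1/2$. For $\sigma\in\{-1,1\}^k$, define
$$P^\sigma_{s_0,a}(s_0):=\gamma,\qquad P^\sigma_{s_0,a}(j,\pm):=(1-\gamma)\frac{1\pm\epsilon_a\sigma_j}{2k}.$$

If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between the two laws of the data is
$$\frac n{Hk}\sum_a\epsilon_a\log\frac{1+\epsilon_a}{1-\epsilon_a}\le\frac{3n\tau^2}{Hk}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma [25, Thm. 2.12] then states that for any estimator $\hat\sigma$, some $\sigma$ has expected Hamming error $\mathbb E\operatorname{ham}(\hat\sigma,\sigma)\ge k/4$. This error never exceeds $k$, so it is at least $k/8$ with probability at least $1/7$.

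Consider only rewards that ignore the action and vanish at $s_0$. Under $P^\sigma$, the return is
$$J_\sigma(r)=\frac{\gamma}{1-\gamma^2}\sum_{j,\pm}\frac{1\pm\tau\|\pi_0\|_2\,\sigma_j}{2k}\,r(j,\pm).$$
Since $\gamma/(1-\gamma^2)\ge H/3$,
$$\sup_r|J_\sigma(r)-J_{\sigma'}(r)|\ge\frac H3\,\tau\|\pi_0\|_2\,\frac{\operatorname{ham}(\sigma,\sigma')}{k}.$$
Let $\hat\sigma$ minimize $\sup_r|\hat J(r)-J_{\hat\sigma}(r)|$. By the triangle inequality, the error of $\hat J$ is at least $\frac12\sup_r|J_\sigma(r)-J_{\hat\sigma}(r)|$. For some $\sigma$, with probability at least $1/7$, this is at least
$$\frac{H\tau\|\pi_0\|_2}{48}\ge\frac{\|\pi_0\|_2}{240}\sqrt{\frac{H^3S}{n}}.\qquad∎$$

## D Coupled budgets

### D.1 Proof of Theorem 6.1

Work on the event that $\mathcal P(\kappa)$ imitates $P^\star$. It also imitates its element $\hat P$.

Let $t$ be the value chosen by the algorithm. Apply Lemma 5.1 with $P=\hat P$, $P'=P^\star$ and $m=m_t$. Since $m'\le d^{\hat\pi}$ and $\zeta(m_t)\le t$,
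$$J(\hat\pi)\ge H\langle m_t,r\rangle-5\sqrt{H^3t}=\hat J.$$

Now fix $\pi$ and write $\zeta_\pi:=\zeta(d^\pi)$. Both calibrations have $\kappa_B\ge1$, so the constant vector $1/N$ belongs to $\mathcal Z$. Hence $1/N\le\zeta_\pi\le1$, and some grid point $t'$ lies in $[\zeta_\pi,4\zeta_\pi]$.

Apply Lemma 5.1 with $P=P^\star$, $P'=\hat P$ and $m=d^\pi$. The resulting $m'\le d^\pi$ has $\zeta(m')\le t'$, so it is feasible in step 1 of the algorithm. Therefore
$$\hat J\ge H\langle m',r\rangle-5\sqrt{H^3t'}\ge J(\pi)-15\sqrt{H^3\zeta_\pi}.\qquad∎$$

### D.2 Proof of Corollary 6.1

For $B'\subseteq\mathcal X$, the count $n(B'):=\sum_{x\in B'}n_x$ is binomial. Thus
$$\mathbb E\,e^{-n(B')}\le e^{-(1-1/e)N\nu(B')}\le e^{-N\nu(B')/2}.$$
Markov's inequality gives $\Pr\big(N\nu(B')-2n(B')>\kappa_B\big)\le e^{-\kappa_B/2}$. Since $2^{|B|}e^{-\kappa_B/2}\le\delta_B$, we can take a union bound over all $B\in\mathcal B$ and $B'\subseteq B$. With probability at least $1-\delta$,
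$$\sum_{x\in B}\big(N\nu(x)-2n_x\big)_+\le\kappa_B\qquad\forall B\in\mathcal B.$$
On this event, if $d^\pi$ is supported in $B$ and $z\in\mathcal Z$, then
$$\langle d^\pi,z\rangle\le\frac{C^\pi}N\sum_{x\in B}\Big[2n_xz_x+\big(N\nu(x)-2n_x\big)_+\Big]\le\frac{3C^\pi\kappa_B}N .$$
Thm. 6.1 and $15\sqrt3\le26$ give the first claim. The second follows with $|B|=S$ and $\delta_B=\delta A^{-S}$. ∎
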